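# Private Learning of Linear Orders under Measures Which Seldom Cross

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

What an analyst knows in advance about a population need not be extracted from its members, so prior knowledge can be exchanged for privacy. Such knowledge rarely amounts to a measure. More often it is a family of candidates, with a few features left undetermined, one of which is hoped to be roughly correct. We ask how much may be left undetermined.

Our problem is to learn the upwards-closed subsets of $[0,1]$ with the differential privacy of [10]. Even with impure privacy, no learner is accurate for every measure. This was shown for proper learners in [7], for all learners in [3], and for a wider range of privacy parameters in [8]. Brown [6] constructed a private learner for each single known measure, observed that measures may be known only approximately, and proposed to study how much information about the measure privacy requires.

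The problem is invariant under automorphisms of the order, so it is natural to quantify that information using the order alone. A classical way to compare two measures in such terms is to count the crossings of their distribution functions [13]. Two translates of a distribution function never cross, and two members of a location–scale family cross at most once, however irregular their common shape. A family whose members cross at most $k$ times is thus an order-theoretic counterpart of a family with $k+1$ parameters. We ask: *for which $k$ is it enough to know that the measure is close to some member of such a family?* Closeness will mean uniform closeness of distribution functions. This notion also depends only on the order and, unlike closeness in total variation, can always be estimated from a sample.

The answer is that one crossing is allowed and two are not. For every family with at most one crossing, we give a private learner whose sample size is independent of the family. Apart from a logarithmic term in the impurity parameter, it is the sample size obtained in [6] for the uniform measure (Theorem 1). We then construct a family with at most two crossings such that, on every neighborhood of it, however thin, a private learner can guarantee essentially nothing better than guessing (Theorem 2).

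Earlier positive results rest on hypotheses of other kinds: uniform absolute continuity with respect to one measure [12] [5], Gaussianity or moment conditions [14] [2], or learnability of the measure itself in total variation [1]. A family with one crossing need satisfy none of these.¹ The earlier impossibility proofs use arbitrary finite configurations of points, which cross arbitrarily often. Theorem 2 shows that the impossibility survives when the measure is known to be arbitrarily close to a family in which the third crossing never occurs.

Section 2 fixes definitions. In Section 3 we construct the learner for one crossing and show that it is private. Like the methods of [14] and [2], it finds a scale before it finds a location, but its notion of scale comes from the order alone. Section 4 contains the accuracy calculation. Section 5 treats two crossings, using the infinite-dimensional Ramsey theorem of Nash-Williams where [3] uses Ramsey's theorem.

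¹ For the last hypothesis, take any random variables $Z_1,\dots,Z_m$ in $[0,1)$ and an independent $U$, uniform on a very long interval of integers. The laws of $i+U+Z_i$ do not cross, and they are as hard to learn in total variation as the laws of the $Z_i$. Now rescale harder and harder families of this kind into disjoint intervals.

## 2 Learners and Crossings

As in [6], we write $I=[0,1]$, $2=\{0,1\}$ and $\omega=\{0,1,\dots\}$, and we identify sets with their characteristic functions. Measures on $I$ are Borel probability measures, and $F_\mu(x)=\mu[0,x]$.

**Definition 1.** (i) A *learner on $\ell$ data* assigns, measurably, to each $S\in(I\times2)^\ell$ a probability measure $\Lambda(S)$ on some collection of Borel subsets of $I$. The collection carries a $\sigma$-algebra for which $(x,h)\mapsto h(x)$ is measurable.

(ii) $\Lambda$ is *$(\alpha,\beta)$-private* if $\Lambda(S)(E)\le e^\alpha\Lambda(S')(E)+\beta$ for all measurable $E$ whenever $S$ and $S'$ differ in one entry.

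(iii) Fix a measure $\mu$ and an upwards-closed $A\subset I$. The *error* of $h$ is $\mu(h\triangle A)$. Training data $S$ consist of independent pairs $(x,A(x))$ with $x$ drawn from $\mu$, and the output $h$ is drawn from $\Lambda(S)$. We call $\Lambda$ *$(\epsilon,\delta)$-accurate for $\mu$* if, for every $A$, the error exceeds $\epsilon$ with probability at most $\delta$.

Our learner will output only upwards-closed sets, while our impossibility result will allow any outputs. Privacy is meaningful only when $\ell\beta$ is small, since a learner which publishes each datum with probability $\beta$ is $(0,\beta)$-private.

**Definition 2.** Put $d(\mu,\nu)=\sup_x|F_\mu(x)-F_\nu(x)|$. We say $\mu$ is *within $\eta$* of a family if $d(\mu,\nu)\le\eta$ for some member $\nu$. A family $\mathcal P$ is *$k$-crossing* if there are no $\mu,\nu\in\mathcal P$ and points $x_0<\dots<x_{k+1}$ at which $F_\mu-F_\nu$ is nonzero and alternates in sign.

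Note that $|\mu(B)-\nu(B)|\le2d(\mu,\nu)$ for every interval $B$. For $0<p\le1$, let $q_\nu(p)$ be the least $x$ with $F_\nu(x)\ge p$. If $p<p'$, then $\nu[q_\nu(p),q_\nu(p')]\ge p'-p$.

**Definition 3.** A set $Q$ of quadruples $u_1\le u_2\le u_3\le u_4$ from $I$ is *coherent* if, for all $u,v\in Q$,

$$v_2<u_2\ \text{ and }\ u_3<v_3\quad\Longrightarrow\quad v_1\le u_1\ \text{ and }\ u_4\le v_4.$$

A quadruple $u$ *fits* a triple $y$ if $u_1<y_1<u_2<y_2<u_3<y_3<u_4$.

**Lemma 1.** *If $\mathcal P$ is 1-crossing and $0<p_1<p_2<p_3<p_4\le1$, then $Q_p=\{(q_\nu(p_1),\dots,q_\nu(p_4)):\nu\in\mathcal P\}$ is coherent.*

*Proof.* Let $u,v$ come from $\mu,\nu$, and put $x_i=\min(u_i,v_i)$, a weakly increasing sequence. If $u_i<v_i$, then $F_\mu(x_i)\ge p_i>F_\nu(x_i)$, and symmetrically if $v_i<u_i$. A failure of coherence gives three alternating signs of $u_i-v_i$, and hence three alternating signs of $F_\mu-F_\nu$. †

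## 3 Privacy by Nesting

We want to attach a point to each quadruple in such a way that three training data leave only a few possibilities for that point. The depth to which a quadruple is nested inside others will serve as its scale.

**Lemma 2.** *If $Q$ is coherent, there is a map $t:Q\to I$ with $u_1\le t(u)\le u_4$ such that, for every triple $y$, $t$ takes at most four values on the quadruples which fit $y$.*

*Proof.* The requirement is that $t$ agree on two of any five quadruples which fit a common triple. Each instance of this requirement is a closed condition on the compact space $\prod_{u\in Q}[u_1,u_4]$, so we may assume $Q$ is finite.

Write $u\ll v$ if $v_2<u_1$ and $u_4<v_3$. This is a strict partial order. Let the *depth* of $u$ be the largest $m$ for which $Q$ contains a chain $u\ll v^1\ll\dots\ll v^m$. Suppose that $u$ and $w$ fit $y$, and take such a chain with $m\ge2$. Then

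$$v^1_2<u_1<y_1<w_2,\qquad w_3<y_3<u_4<v^1_3.$$

Coherence gives $v^1_1\le w_1$ and $w_4\le v^1_4$, so $w\ll v^2$, and $w$ has depth at least $m-1$. Consequently, at most two depths occur among the quadruples which fit $y$.

Now consider only the quadruples of one depth $m$. Let $t_1$ be the least value of $u_4$, and let $t_{i+1}$ be the least value of $u_4$ among those with $u_1>t_i$, for as long as there are any. Every $[u_1,u_4]$ meets the resulting set $T_m$. No interval $(v_2,v_3)$ contains two points of $T_m$. Indeed, if it contained $t_i$ and $t_{i+1}$, the quadruple $u$ which defines $t_{i+1}$ would satisfy $u\ll v$ and so be deeper than $v$.

Let $t(u)$ be the point of $T_m$ in $(u_2,u_3)$ if there is one. Otherwise take the greatest point of $T_m$ in $[u_1,u_2]$ or, failing that, the least in $[u_3,u_4]$. If $u$ fits $y$, then $t(u)$ is either the greatest point of $T_m$ not exceeding $y_2$ or the least point exceeding it. This gives two values for each of two depths. †

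We can now describe the learner. Fix a 1-crossing family $\mathcal P$, numbers $\alpha,\beta,\epsilon\in(0,2^{-1})$, and positive integers $r,M$. The parameter $r$ lets us treat mixtures of $r$ members of $\mathcal P$ at the same time. Put

$$\kappa=\frac{\epsilon}{4000r},\qquad N=\lceil5\kappa^{-1}\rceil,\qquad K=1+N+4N^3\kappa^{-4},\qquad W=\frac{4K}{\alpha\beta}.$$

For each increasing quadruple $p$ of multiples of $\kappa$ in $(0,1]$, choose a countable dense subset $Q'_p$ of $Q_p\subset I^4$, and let $t_p$ be the map Lemma 2 gives for $Q'_p$.²

Divide $\ell=MN$ training data into $M$ blocks of length $N$. The *candidates* of a block are:

- the empty set;
- the sets $[x,1]$, where $x$ is a point of the block;
- the sets $[t_p(u),1]$, where $u\in Q'_p$ fits some triple of points of the block.

There are at most $K$ candidates. The block *votes* for each candidate which mislabels at most $\epsilon N/2$ of its data. A set receiving $s\ge1$ votes has weight $e^{\alpha s/2}$, all other sets have weight $0$, and an additional symbol $\bot$ has weight $W$. The learner $\Lambda_{\mathcal P}$ draws an outcome with probability proportional to its weight, and outputs $\varnothing$ in place of $\bot$. Dividing the data into blocks is due to [17], and the final draw is a variant of the choosing mechanism of [4].

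**Lemma 3.** *$\Lambda_{\mathcal P}$ is $(\alpha,\beta)$-private.*

*Proof.* Let $w,w'$ be the weights for training data which differ in one entry, and let $Z,Z'$ be their totals. Only one block changes. So each vote count changes by at most one, and at most $K$ sets pass from no votes to one vote. For any set $E$ of outcomes, it follows that $w(E)\le e^{\alpha/2}(w'(E)+K)$, and symmetrically. Since $(e^{\alpha/2}-1)W\ge e^{\alpha/2}K$,

$$Z'\le W+e^{\alpha/2}(Z-W+K)\le e^{\alpha/2}Z.$$

Therefore $w(E)/Z\le e^\alpha w'(E)/Z'+e^{\alpha/2}K/W\le e^\alpha w'(E)/Z'+\beta$. †

² We pass to countable subsets only to make the learner measurable. We make no claim about its running time.

## 4 Single Crossing Accuracy

Let $\mathcal P_r$ be the family of convex combinations of at most $r$ members of $\mathcal P$. The main point is that most blocks vote for exactly the same set.

**Lemma 4.** *Let $\mu$ be within $\kappa$ of $\mathcal P_r$ and let $A$ be upwards-closed. There is a set $h^*$ such that, with probability at least $7/8$, a block votes for $h^*$ and for no set of error greater than $\epsilon$.*

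*Proof.* We first find a set $h^*$ of error at most $\epsilon/40$ which is a candidate with probability at least $1-3e^{-5}$.

If $\mu(A)<\epsilon/40$, take $h^*=\varnothing$. Otherwise let $z$ be least with $\mu(A\cap[0,z])\ge\epsilon/40$, and put $B=A\cap[0,z)$. Then $z\in A$ and $\mu(B)\le\epsilon/40$. If some $x\in B\cup\{z\}$ has mass at least $\kappa$, take $h^*=[x,1]$; a block misses $x$ with probability at most $e^{-5}$.

In the remaining case, let $\nu=\sum_{i=1}^rw_i\nu_i\in\mathcal P_r$ satisfy $d(\mu,\nu)\le\kappa$. Then $\nu(B)\ge\epsilon/40-3\kappa\ge50r\kappa$, so $w_i\nu_i(B)\ge50\kappa$ for some $i$. Put $m=\nu_i(B)$ and $p_0=\nu_i(I\setminus A)$. For $j=1,\dots,4$, let $p_j$ be the least multiple of $\kappa$ which is at least $p_0+jm/5$. These numbers increase and lie in $(p_0,p_0+m)$, so the points $u_j=q_{\nu_i}(p_j)$ lie in $B$. For $j=1,2,3$ we have

$$\nu[u_j,u_{j+1}]\ge w_i(m/5-\kappa)\ge9\kappa.$$

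Passing to $\mu$ and removing the two endpoints gives $\mu(u_j,u_{j+1})\ge5\kappa$.

Choose $v\in Q'_p$ so close to $u$ that each $(v_j,v_{j+1})$ has $\mu$-measure at least $\kappa$, that $v_4<z$, and that $\mu[v_1,u_1)\le\epsilon/40$. Take $h^*=[t_p(v),1]$. The set $h^*\triangle A$ is contained in $B$ if $t_p(v)\in A$, and in $[v_1,u_1)$ if not. Moreover, $h^*$ is a candidate whenever the block meets all three intervals $(v_j,v_{j+1})$. So $h^*$ is as required.

By Markov's inequality, $h^*$ mislabels more than $\epsilon N/2$ data with probability at most $1/20$.

Finally, as $h$ ranges over the upwards-closed subsets of $A$ with error greater than $\epsilon$, the intervals $A\setminus h$ form a chain. If this chain is nonempty, its intersection has measure at least $\epsilon$. By Chebyshev's inequality, the intersection receives at most $\epsilon N/2$ points of the block with probability at most $4/(\epsilon N)$. Outside that event no such $h$ gets a vote. The supersets of $A$ are handled in the same way, and $3e^{-5}+1/20+8/(\epsilon N)<1/8$. †

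**Theorem 1.** *There is an absolute constant $C$ with the following property. For every 1-crossing family $\mathcal P$, every $r\ge1$, and all $\alpha,\beta,\epsilon,\delta\in(0,2^{-1})$, there is an $(\alpha,\beta)$-private learner on*

$$\ell\le\frac{Cr}{\alpha\epsilon}\log\frac{r}{\alpha\beta\epsilon\delta}$$

*data which outputs upwards-closed sets and is $(\epsilon,\delta)$-accurate for every measure within $\epsilon/(4000r)$ of $\mathcal P_r$.*

*Proof.* Take $\Lambda_{\mathcal P}$, which is private by Lemma 3. By Hoeffding's inequality, at least $3M/4$ blocks behave as in Lemma 4, except with probability $e^{-M/32}$. Then $h^*$ has weight at least $e^{3\alpha M/8}$. At most $KM$ sets have positive weight, and those of error greater than $\epsilon$ have weight at most $e^{\alpha M/8}$. The probability of drawing one of the latter, or $\bot$, is therefore at most

$$(W+KM)e^{-\alpha M/4}\le12K(\alpha\beta)^{-1}e^{-\alpha M/8}.$$

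So $M=\lceil32\alpha^{-1}\log(24K/(\alpha\beta\delta))\rceil$ suffices. Since $N=O(r/\epsilon)$ and $K$ is polynomial in $r/\epsilon$, the bound on $\ell=MN$ follows. †

## 5 Double Crossings

Two orbits of one increasing function never cross, though orbits of different functions may cross often. We shall embed the domains of many functions in one linear order, so that any two embedded domains run together along at most one stretch, on which the functions agree. One crossing may be spent where the domains merge and another where they part. We also need a stretch to reveal almost nothing about the values of the function elsewhere.

In this section, intervals $[s,t]$ with integer endpoints consist of integers.

**Lemma 5.** *Let $n\ge1$ and $\Sigma=\{1,\dots,n+1\}$. There is a finite linear order $X$ and, for each $c:[0,n]\to\Sigma$, a probability measure $\lambda_c$ on a set of strictly increasing maps $[0,n]\to X$, called the lifts of $c$, with the following properties.*

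*(i) If $\phi,\phi'$ are lifts of $c,c'$, the union of their images splits into possibly empty sets $X_1<X_2<X_3<X_4<X_5$. Each of $X_1,X_2,X_4,X_5$ is disjoint from one of the two images, and $X_3=\phi([s,t])$ for a possibly empty interval on which $\phi=\phi'$ and $c=c'$.*

*(ii) If $c$ and $c'$ agree on an interval $[s,t]$, the laws of $\phi|_{[s,t]}$ under $\lambda_c$ and $\lambda_{c'}$ are within $1/n$ in total variation.*

*Proof.* We use two trees, one branching toward the past and one toward the future.³ Let $Y$ be the complete $N$-ary tree with leaves at height $0$ and root at height $n+1$, where $N$ will be large. Order $Y$ recursively, listing the subtrees of the children of a node one after another and then the node itself. A coloring $a:Y\to\Sigma$ can then be read as a word of length $|Y|$. Let $X$ be the set of nonempty words over $\Sigma$ of length at most $|Y|$, in dictionary order, so that a word precedes its extensions.

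Consider a branch $y_0,\dots,y_{n+1}$ from a leaf to the root, together with a coloring $a$ such that $a(y_i)=c(i)$ for $i\le n$. The corresponding lift sends $i$ to the prefix of $a$ which ends at $y_i$. It is strictly increasing because $y_0<y_1<\cdots$. We obtain $\lambda_c$ by choosing the pair consisting of the branch and the coloring uniformly.

For (i), let $\phi,\phi'$ come from $(y,a)$ and $(y',a')$, and let $p$ be the longest common prefix of $a$ and $a'$. The points of the two images which are prefixes of $p$ precede all the others. Among the others, the letter following $p$ puts all points of one image before all points of the other. This gives $X_4$ and $X_5$.

The prefixes of $p$ are ordered like the nodes at which they end. Let $s$ be least with $y_s=y'_s$. Below height $s$ the branches lie in the subtrees of different children of $y_s$, which gives $X_1$ and $X_2$. The remaining prefixes of $p$ are $\phi(i)=\phi'(i)$ for $i$ in an interval $[s,t]$, and their last letters show that $c(i)=c'(i)$.

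For (ii), note first that the law of $\phi|_{[0,t]}$ under $\lambda_c$ does not depend on the values of $c$ above $t$. Next consider a second procedure. Choose $a$ uniformly from all colorings and descend from the root, choosing $y_i$ uniformly among the $m_i$ children of $y_{i+1}$ which have color $c(i)$, and stopping if there are none. For this procedure, everything which happens down to height $s$, including $\phi|_{[s,n]}$, has a law independent of the values of $c$ below $s$.

A given pair $(y,a)$ has probabilities

$$|\Sigma|^{-|Y|}\prod_{i=0}^n\frac{|\Sigma|}{N}\qquad\text{and}\qquad|\Sigma|^{-|Y|}\prod_{i=0}^n\frac1{m_i}$$

under the two procedures. Under the first, $m_i-1$ is binomial with parameters $N-1$ and $|\Sigma|^{-1}$, so the ratio of these quantities tends to $1$ in probability as $N\to\infty$. Fix $N$ so large that the two procedures are within $1/(2n)$ in total variation for every $c$.

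We can now pass from $c$ to $c'$ by changing the values above $t$, at no cost, and then the values below $s$, at a cost of at most $1/n$. †

³ The arrangement resembles that of the Diestel–Leader graphs [9].

For each pair of positive integers $L,n$, embed a copy $X_{L,n}$ of this order in $I$, using disjoint intervals for different pairs. Let $f:\omega\to\omega$ be strictly increasing with $f(0)>0$, so that $f(i)>i$ for all $i$, and write $f^j$ for its $j$th iterate. A *lift of $f$* to $X_{L,n}$ is a lift of $c(i)=\min(f(i),n+1)$, and we write $\lambda_f$ for $\lambda_c$. When $f^L(0)\le n$ and $\phi$ is such a lift, let $\nu_{f,\phi}$ be the uniform measure on

$$\phi(f(0)),\ \phi(f^2(0)),\ \dots,\ \phi(f^L(0)).$$

Let $\mathcal D$ be the countable family of all these measures.

**Lemma 6.** *$\mathcal D$ is 2-crossing.*

*Proof.* Measures on different copies do not cross. For two measures on the same copy, put $\Delta=L(F_{\nu_{f,\phi}}-F_{\nu_{f',\phi'}})$ and take $X_1,\dots,X_5$ from Lemma 5(i).

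We claim that the values of $\Delta$ from just before $X_3$ through the end of $X_3$ do not include both signs. This is trivial if $X_3$ is empty. Otherwise put $o_j=f^j(0)$ and $o'_j=(f')^j(0)$ for $1\le j\le L$. The values in question are

$$\Delta_i=|\{j:o_j\le i\}|-|\{j:o'_j\le i\}|,\qquad s-1\le i\le t.$$

Suppose $\Delta_i>0$, so that $o_j\le i<o'_j$ for some $j$. If $j\le m<L$ and $o_m<o'_m\le t$, then $o'_m\in[s,t]$ and $f'(o'_m)\le n$, so $f$ and $f'$ agree at $o'_m$. Hence

$$o_{m+1}=f(o_m)<f(o'_m)=o'_{m+1}.$$

By induction, $o_m<o'_m$ whenever $m\ge j$ and $o'_m\le t$. Thus $\Delta_{i'}\ge0$ for $i\le i'\le t$, and the claim follows by symmetry.

Say these values are nonnegative. Before them, $\Delta$ starts at $0$ and makes two monotone runs, so it cannot be positive and later negative. After them, it returns to $0$ in two monotone runs, so it cannot be negative and later positive. Its signs therefore follow the pattern $-,+,-$, possibly with omissions. †

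The next lemma is a quantitative form of the stability of Hilbert space in the sense of [15]. An inequality of this kind is applied to private learning in [8].

**Lemma 7.** *Let $\theta>0$, and let $u_x,v_x$, for $1\le x\le2^m$, lie in the unit ball of a real Hilbert space. If $\langle u_x,v_y\rangle-\langle u_y,v_x\rangle\ge\theta$ whenever $x<y$, then $m\le16\theta^{-2}$.*

*Proof.* Write $u_B,v_B$ for averages over a set $B$ of indices. If $A<B$ are the halves of a dyadic block, then

$$\theta\le\langle u_A,v_B\rangle-\langle u_B,v_A\rangle\le\|u_A-u_B\|+\|v_A-v_B\|.$$

By the parallelogram law, the mean of $\|u_B\|^2+\|v_B\|^2$ over the dyadic blocks of a given size increases by at least $\theta^2/8$ each time the size is halved. This mean lies in $[0,2]$. †

Now fix an $(\alpha,\beta)$-private learner $\Lambda$ on $\ell$ data and an even integer $L$. When working in $X_{L,n}$, we intersect each output with that finite set and regard $\Lambda(S)$ as a mass function. Let $S^i$ be $S$ with its $i$th datum replaced by $(0,0)$, and put

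$$\Lambda^*(S)(h)=\min\{\Lambda(S)(h),\ e^\alpha\Lambda(S^1)(h),\ \dots,\ e^\alpha\Lambda(S^\ell)(h)\}.$$

Privacy gives $\sum_h(\Lambda(S)(h)-e^\alpha\Lambda(S^i)(h))^+\le\beta$ for each $i$. So $\Lambda^*(S)$ has total mass at least $1-\ell\beta$.

From here on we consider only functions with $f(0)>L+1$. For these,

$$f^j(0)\le f^j(b)<f^{j+1}(0)\qquad(0\le b\le L+1).\tag{1}$$

We shall move the $j$th atom of $\nu_{f,\phi}$ from position $f^j(0)$ to position $f^j(j)$. This is a small perturbation, but it puts every atom on a different orbit.

Put $\tau_j=0$ for $j\le L/2$ and $\tau_j=1$ otherwise. For $J=(j_1,\dots,j_\ell)\in[1,L]^\ell$, let $S_J(f,\phi)$ be the training data whose $i$th entry is $(\phi(f^{j_i}(j_i)),\tau_{j_i})$. Call $J$ *spread* if any two of its entries differ by at least $2$. A *test* for $J$ is a pair $(j,b)\in[1,L]\times[0,L+1]$ such that $b$ is not an entry of $J$. For $n\ge f^{L+1}(0)$, define

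$$G_n(f;J,j,b)=\int\sum_h\Lambda^*(S_J(f,\phi))(h)\,\bigl(2h(\phi(f^j(b)))-1\bigr)\,d\lambda_f(\phi).$$

The integrand lies in $[-1,1]$ and depends on $\phi$ only at the *positions* $f^{j_1}(j_1),\dots,f^{j_\ell}(j_\ell)$ and $f^j(b)$. Lemma 5(ii) therefore gives the following rule.

$(*)$ If $f$ and $g$ agree on an interval containing all these positions, then replacing $\lambda_f$ by $\lambda_g$ changes the integral by at most $2/n$.

Let $G$ be the limit of $G_n$ along a fixed nonprincipal ultrafilter on $\omega$.

We identify a strictly increasing function with its range, and use the following theorem of Nash-Williams [16], which is also a special case of the Galvin–Prikry theorem [11]. *If the infinite subsets of an infinite set $H_0\subset\omega$ are partitioned into finitely many classes, each open in the topology inherited from $2^\omega$, then there is an infinite $H\subset H_0$ all of whose infinite subsets lie in one class.*

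**Lemma 8.** *For every $\zeta>0$ there is an $f$ such that, for every spread $J$, the values of $G(f;J,\cdot,\cdot)$ at lexicographically consecutive tests differ by at most $2\zeta$.*

*Proof.* By $(*)$, $G(f;J,j,b)$ depends only on the restriction of $f$ to $[0,f^{L+1}(0)]$. It is therefore a locally constant function of $f$. There are finitely many triples $(J,j,b)$, and we may divide $[-1,1]$ into finitely many pieces of length at most $\zeta$. Nash-Williams's theorem gives an infinite $H\subset\{L+2,L+3,\dots\}$ such that each $G(\cdot\,;J,j,b)$ varies by at most $\zeta$ over the functions with range in $H$.

All functions below have range in $H$. Let $f$ be any of them, and fix a spread $J$. Consecutive tests are of three kinds:

- (a) $(j,b)$ and $(j,b+1)$;
- (b) $(j,L+1)$ and $(j+1,0)$;
- (c) $(j,b-1)$ and $(j,b+1)$, where $b=j_i$ is an entry of $J$.

*Cases (a) and (b).* In case (a) put $b'=b+1$. In case (b) put $b=L+1$ and $b'=\min H$. We construct $g,g'$ which agree outside $[b,b']$ and satisfy $g(b)=g'(b')$. Assign the first $b$ elements of $H$ to the arguments below $b$. Of the next $2(b'-b)+1$ elements, let $g'$ take the first $b'-b+1$ on $[b,b']$, and let $g$ take the last $b'-b+1$. Continue both functions with the rest of $H$.

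In case (b) we have $b'=g(0)=g'(0)$. So in both cases the position of the first test under $g$ is $g^j(b)$, and the position of the second under $g'$ is $(g')^j(b')$. These coincide, because $g(b)=g'(b')>b'$ and the functions agree above $b'$. No entry of $J$ lies in $[b,b']$, and both functions send each entry above $b'$, so the positions of the data coincide too. All these positions exceed $b'$.

By $(*)$, the value of $G$ for $g$ at the first test equals its value for $g'$ at the second. The two values for $f$ therefore differ by at most $2\zeta$.

*Case (c).* Suppose the two values for $f$ differ by $2\zeta+\theta$, where $\theta>0$. Then, for all $g,g'$, the difference

$$G(g;J,j,b+1)-G(g';J,j,b-1)\tag{2}$$

has absolute value at least $\theta$ and a sign independent of $g,g'$.

Let $R$ be a large power of $2$. Choose from $H$, in increasing order, values for the arguments below $b-1$, then numbers $m_0<\dots<m_{R+1}$, and then values for the arguments above $b+1$. For distinct $x,y\in[1,R]$, complete these choices to a function $g_{xy}$ by giving it the following values at $(b-1,b,b+1)$, and associate a test with it:

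$$\begin{aligned}(m_0,m_x,m_y),&\quad\text{with test }(j,b+1),&&\text{if }x<y;\\(m_y,m_x,m_{R+1}),&\quad\text{with test }(j,b-1),&&\text{if }y<x.\end{aligned}$$

Let $g$ be any one of these functions; they all agree above $L+1$. Under $g_{xy}$, the $i$th datum has position $g^{b-1}(m_x)$ and the test has position $g^{j-1}(m_y)$. Since $J$ is spread, the positions of the other data depend on neither $x$ nor $y$. All positions exceed $L+1$. We may thus write $S_x(\phi)$ for $S_J(g_{xy},\phi)$, and the data $S^i(\phi)$ obtained by replacing its $i$th entry do not depend on $x$.

For large $n$, draw $\phi$ from $\lambda_g$ and then $h$ from $\Lambda(S^i(\phi))$. On this probability space define

$$u_x=\frac{\Lambda^*(S_x(\phi))(h)}{\Lambda(S^i(\phi))(h)},\qquad v_y=2h\bigl(\phi(g^{j-1}(m_y))\bigr)-1.$$

Then $0\le u_x\le e^\alpha$ and $|v_y|=1$. By $(*)$, $\mathbf E[u_xv_y]$ is within $2/n$ of the value of $G_n$ for $g_{xy}$ at its test. So we may choose $n$ such that all these expectations, for $x\ne y$, are within $\theta/4$ of the corresponding values of $G$. By (2), after changing the sign of every $v_y$ if necessary,

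$$\mathbf E[u_xv_y]-\mathbf E[u_yv_x]\ge\theta/2\qquad(x<y).$$

For $R$ large enough, this contradicts Lemma 7 applied to $e^{-\alpha}u_x$ and $v_y$ in $L^2$. †

**Theorem 2.** *The family $\mathcal D$ is 2-crossing. For every $\eta>0$, every $\ell$, all $\alpha,\beta\ge0$, and every $(\alpha,\beta)$-private learner on $\ell$ data,*

$$\sup_{\mu,A}\ \mathbf E\,\mu(h\triangle A)\ \ge\ \frac{1-\ell\beta}{2},$$

*where $\mu$ ranges over the measures within $\eta$ of $\mathcal D$ and $A$ over the upwards-closed sets. In particular, if $\beta\le(2\ell)^{-1}$, the learner is not $(10^{-1},10^{-1})$-accurate for all measures within $\eta$ of $\mathcal D$.*

*Proof.* The first assertion is Lemma 6. For the second we may assume $\ell\beta<1$. Let $L>\eta^{-1}$ be large and even, and take $f$ from Lemma 8 with $\zeta=L^{-3}$. Choose $n\ge f^{L+1}(0)$ such that every $G_n(f;J,j,b)$ is within $\zeta$ of its limit. A spread $J$ has at most $L(L+2)$ tests, so the values of $G_n$ at any two of them differ by at most

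$$2\zeta L(L+2)+2\zeta\le8/L.$$

Draw a lift $\phi$ of $f$ from $\lambda_f$. Put $z_j=\phi(f^j(j))$, let $\mu_\phi$ be uniform on $z_1<\dots<z_L$, and let $A_\phi=(z_{L/2},1]$. By (1), $d(\mu_\phi,\nu_{f,\phi})\le1/L<\eta$. Training data for $\mu_\phi$ and $A_\phi$ are distributed as $S_J(f,\phi)$, with $J$ uniform on $[1,L]^\ell$ and independent of $\phi$.

Condition on a spread $J$, and let $j\le L/2<j'$ be indices which are not entries of $J$. The number of mistakes made by $h$ at $z_j$ and $z_{j'}$ is $h(z_j)+1-h(z_{j'})$. This is nonnegative and $\Lambda\ge\Lambda^*$, so its expectation over $\phi$ and $h$ is at least

$$1-\ell\beta+\frac{G_n(f;J,j,j)-G_n(f;J,j',j')}{2}\ \ge\ 1-\ell\beta-\frac4L.$$

There are at least $L/2-\ell$ disjoint pairs of this kind, and $J$ is spread with probability at least $1-3\ell^2/(2L)$. Hence, for some $\phi$, the expected error is at least

$$\Bigl(1-\frac{3\ell^2}{2L}\Bigr)\Bigl(\frac12-\frac\ell L\Bigr)\Bigl(1-\ell\beta-\frac4L\Bigr).$$

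Letting $L\to\infty$ gives the inequality. If $\beta\le(2\ell)^{-1}$, its right side is at least $1/4$, whereas $(10^{-1},10^{-1})$-accuracy would bound the expected error by $1/5$. †

A 2-crossing family is $k$-crossing for every $k\ge2$, so Theorems 1 and 2 answer our question for all $k$.

The hypothesis $\eta>0$ cannot be dropped from Theorem 2. Two atoms of a member of $\mathcal D$ determine the branch and the coloring between them, and hence all the atoms between them. The least and greatest points of a sample therefore learn the member in total variation. By the main theorem of [1], every family learnable in total variation is privately so learnable, and Theorem 1 can then be applied, on fresh data, to the family consisting of the estimate alone. Thus private learning is possible on $\mathcal D$ and impossible on every neighborhood of $\mathcal D$. We do not know whether some 2-crossing family defeats private learners even when the measure belongs to it exactly.
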